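# Hermite series-based plug-in bandwidth selectors: an elementary proof of their asymptotic behaviour

Claude

*Autonomous unpublished manuscript*

**Abstract:** Tenreiro (2020) obtained consistency, rates of convergence and asymptotic normality for Hermite series estimators of $\theta_r=\int f^{(r)}(x)^2dx$ with a data-dependent number of terms, and for the plug-in bandwidths built from them. We give a short, self-contained proof of these results under the same smoothness and decay assumptions on the density $f$ and the same assumptions on the kernel. A single inequality for sums of squares leads to one expansion of the estimation error, from which all the statements follow. The proof needs no U-statistic theory, no asymptotic estimates of Hermite functions and no theorem on pointwise convergence of Hermite series. It also lowers the exponent in the growth conditions on the number of terms from $\max\{1,r+5/6\}$ to $r+1/2$.

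**Keywords:** Kernel density estimation; plug-in bandwidth; integrated squared density derivatives; Hermite functions; random truncation.

**AMS Subject Classification (2010):** 62G07; 62G20.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations from a density $f$ on $\mathbb R$, and consider the kernel estimator

$$f_{n,h}(x)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{x-X_i}{h}\Big),$$

where $h>0$ and $K$ is bounded and integrable with $\int K=1$. We write $\|\cdot\|$ for the $L_2$ norm, and put $\theta_r=\|f^{(r)}\|^2$, $k_0=\|K\|^2$ and $k_j=\int u^jK(u)du$ for $j\ge1$. For a second-order kernel and a smooth density, a minimiser $h_0$ of $h\mapsto \mathrm E\|f_{n,h}-f\|^2$ is approximated by

$$h_1=c_{1,K}\,\theta_2^{-1/5}n^{-1/5}\qquad\text{and}\qquad h_2=h_1+c_{2,K}\,\theta_2^{-8/5}\theta_3\,n^{-3/5},\tag{1}$$

where

$$c_{1,K}=k_0^{1/5}|k_2|^{-2/5},\qquad c_{2,K}=\tfrac1{60}\,k_0^{3/5}|k_2|^{-16/5}(3k_2k_4-2k_3^2)$$

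(Hall et al., 1991). A direct plug-in selector replaces $\theta_2$ and $\theta_3$ in (1) by estimates.

Projection estimators of $\theta_r$ were studied by Laurent (1997) and applied to bandwidth selection on a bounded interval by Tenreiro (2011). Tenreiro (2020) treated the whole line by means of the Hermite basis. His Theorem 1 describes the estimators of $\theta_r$, and his Theorem 2 the resulting bandwidths. That paper contains the only earlier proof of these theorems known to us. It uses Hoeffding's variance formula and decomposition, a pointwise convergence theorem of Greblicki and Pawlak (1985), and a bound of order $k^{r/2-1/12}$ for the $r$th derivative of the $k$th Hermite function, which rests on the fine asymptotics of these functions.

The purpose of this note is to prove both theorems without those tools. We regard the estimator as a sum of squares. An elementary inequality then compares it with one centred sample mean, simultaneously for all truncation points in a given range. The error has two parts: the tail of a convergent series, and a nonnegative variable for which a first moment bound suffices. The limit law comes from the central limit theorem for independent and identically distributed variables.

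Several ingredients are borrowed. The bracketing of the random truncation point by deterministic ones, and the comparison of the two estimators defined below, are taken from Tenreiro (2020). Splitting the error into linear, quadratic and bias terms is customary for projection estimators (see Laurent, 1997). The argument for the decay of Hermite coefficients is that of Walter (1977). The bound of order $\sqrt m$ for the sum of the first $m$ squared Hermite functions is known (Comte and Lacour, 2023; see also Comte and Marie, 2021, Section 4.1, and, for sharp weighted versions, Solodky and Volynets, 2026). The corresponding order $m^{r+1/2}$ appears in the estimation of density derivatives by Comte et al. (2020). We obtain it by the classical passage from a Bernstein inequality to a Nikolskii inequality. Each of these ingredients is proved below in the form we use, as is the expansion of $h_0$.

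Section 2 states the result on the estimators of $\theta_r$, and Section 3 the result on the bandwidths. Each is followed by a comparison with the original statement. Section 4 contains the proofs.

## 2. Hermite series estimators of $\theta_r$

The Hermite functions

$$\varphi_k(x)=(2^kk!\sqrt\pi)^{-1/2}H_k(x)e^{-x^2/2},\qquad H_k(x)=(-1)^ke^{x^2}\frac{d^k}{dx^k}e^{-x^2},\qquad k\ge0,$$

form an orthonormal basis of $L_2$. For integers $r,p\ge0$, we say that a density $f$ belongs to $\mathscr D_{r,p}$ if $f,f',\dots,f^{(r+p)}$ exist and are bounded, and $x^{r+p-i}f^{(i)}(x)\in L_2$ for $r\le i\le r+p$. For such a density, Parseval's identity and integration by parts give

$$\theta_r=\sum_{k\ge0}a_{r,k}^2,\qquad a_{r,k}=\int f^{(r)}\varphi_k=(-1)^r\,\mathrm E\varphi_k^{(r)}(X_1).$$

With $\hat a_{r,k}=(-1)^rn^{-1}\sum_{i=1}^n\varphi_k^{(r)}(X_i)$, the two estimators of Tenreiro (2020) are

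$$\hat\theta^{V}_{r,m}=\sum_{k=0}^m\hat a_{r,k}^2\qquad\text{and}\qquad\hat\theta^{U}_{r,m}=\sum_{k=0}^m\frac1{n(n-1)}\sum_{i\ne j}\varphi_k^{(r)}(X_i)\varphi_k^{(r)}(X_j).$$

The symbol $\hat\theta_{r,m}$ stands for either of them. The truncation point is a random nonnegative integer $\hat m=\hat m(X_1,\dots,X_n)$. To obtain rates we assume that

$$\mathrm P(An^\xi\le\hat m\le Bn^\xi)\to1\quad\text{for some }A,B,\xi>0,\tag{2}$$

and we put

$$\gamma_r(p,\xi)=\min\{1/2,\ 1-(r+1/2)\xi,\ p\xi\}.$$

**Theorem 1.** *Let $r,p\ge0$ be integers and let $f\in\mathscr D_{r,p}$.*

(a) Consistency. *If $\hat m\xrightarrow{p}\infty$ and $n^{-1}\hat m^{r+1/2}\xrightarrow{p}0$, then $\hat\theta_{r,\hat m}\xrightarrow{p}\theta_r$.*

(b) Rates of convergence. *If (2) holds, then*

$$\hat\theta_{r,\hat m}-\theta_r=O_p\big(n^{-\gamma_r(p,\xi)}\big).$$

(c) Asymptotic normality. *If $p\ge r+1$ and (2) holds with $1/(2p)\le\xi<1/(2r+1)$, then*

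$$n^{1/2}(\hat\theta_{r,\hat m}-\theta_r)\xrightarrow{d}N\big(0,4\,\mathrm{Var}(f^{(2r)}(X_1))\big).$$

**Remark 1.** Theorem 1 contains Theorem 1 of Tenreiro (2020). To see this, let $\eta(t)=\max\{1,t\}I(t\ge0)$ and note that $\eta(r+5/6)>r+1/2$. The original parts (a) and (c) require the stronger conditions $n^{-1}\hat m^{\eta(r+5/6)}\xrightarrow{p}0$ and $\xi<1/(2\eta(r+5/6))$, respectively. The exponent in the original part (b) is

$$\beta_r(p,\xi)=\min\{(1-\xi\eta(r-p+5/6))/2,\ 1-\xi\eta(r+5/6),\ p\xi\}\le\gamma_r(p,\xi).$$

For $1\le p\le r$, the choice $\xi=1/(r+p+1/2)$ gives the rate $n^{-p/(r+p+1/2)}$, in place of $n^{-p/(r+p+5/6)}$.

## 3. Hermite series-based plug-in bandwidth selectors

In this section $K$ satisfies $\int|u|^5|K(u)|du<\infty$, $k_1=0$ and $k_2\ne0$, and is continuous at zero with $k_0<2K(0)$. The last two conditions ensure that the mean integrated square error attains its minimum over $h>0$ for every square integrable density (Chacón et al., 2007, Theorem 1). We let $h_0$ be any minimiser.

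Let $\hat h_{1,\hat m}$ and $\hat h_{2,\hat m}$ be obtained from (1) by substituting $\hat\theta_{2,\hat m}$ and $\hat\theta_{3,\hat m}$ for $\theta_2$ and $\theta_3$. They may be defined arbitrarily on the event $\hat\theta_{2,\hat m}\le0$, whose probability will tend to zero. Put

$$\rho=c_{1,K}^{-1}c_{2,K}\,\theta_2^{-7/5}\theta_3,$$

so that $h_2=h_1(1+\rho n^{-2/5})$.

**Theorem 2.** *Let $K$ be as above. Let $f\in\mathscr D_{2,p}$ for some integer $p\ge0$, and suppose that its derivatives up to order 4 are bounded, continuous and integrable. Assume that $\hat m\xrightarrow{p}\infty$ and $n^{-1}\hat m^{5/2}\xrightarrow{p}0$.*

(a) The selector $\hat h_{1,\hat m}$. *The ratio $\hat h_{1,\hat m}/h_0$ tends to 1 in probability. If $p\ge1$ and (2) holds with $\xi<2/5$, then*

$$\hat h_{1,\hat m}/h_0-1=O_p\big(n^{-\min\{\gamma_2(p,\xi),\,2/5\}}\big).$$

*If $p\ge2$ and (2) holds with $2/(5p)\le\xi<6/25$, then*

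$$n^{2/5}(\hat h_{1,\hat m}/h_0-1)\xrightarrow{p}-\rho.$$

(b) The selector $\hat h_{2,\hat m}$. *Let $p\ge1$. The ratio $\hat h_{2,\hat m}/h_0$ tends to 1 in probability. If (2) holds with $\xi<2/5$, then*

$$\hat h_{2,\hat m}/h_0-1=O_p\big(n^{-\gamma_2(p,\xi)}\big).$$

*If $p\ge3$ and (2) holds with $1/(2p)\le\xi<1/5$, then*

$$n^{1/2}(\hat h_{2,\hat m}/h_0-1)\xrightarrow{d}N(0,\sigma^2(f)),\qquad\sigma^2(f)=\frac4{25}\left(\frac{\mathrm E(f^{(4)}(X_1)^2)}{(\mathrm Ef^{(4)}(X_1))^2}-1\right).$$

**Remark 2.** Theorem 2 of Tenreiro (2020) assumes $n^{-1}\hat m^{17/6}\xrightarrow{p}0$ and has $\beta_2$ in place of $\gamma_2$. Its upper limits for $\xi$ are $6/17$, $18/85$ and $3/17$, where ours are the larger numbers $2/5$, $6/25$ and $1/5$. Its last assertion in (a) also requires $p\ge3$ and $\xi>2/(5p)$. It is therefore contained in Theorem 2.

## 4. Proofs

### 4.1. Proof of Theorem 1

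We fix $r$, $p$ and $f\in\mathscr D_{r,p}$, and write $a_k$ and $\hat a_k$ for $a_{r,k}$ and $\hat a_{r,k}$. The letter $C$ denotes constants depending only on the order of the derivatives involved.

Let $D=d/dx$, and let $\varphi_k=0$ for $k<0$. The recurrences $H_k'=2kH_{k-1}$ and $H_{k+1}=2xH_k-H_k'$ can be written as

$$(x+D)\varphi_k=\sqrt{2k}\,\varphi_{k-1},\qquad(x-D)\varphi_k=\sqrt{2k+2}\,\varphi_{k+1}.\tag{3}$$

The first proposition collects the consequences of (3) that we need.

**Proposition 1.**

(i) *Every finite sum $u=\sum_ku_k\varphi_k$ satisfies $\|u^{(j)}\|^2\le C\sum_k(k+1)^ju_k^2$, for $j\ge0$.*

(ii) $\Lambda_m:=\sup_x\sum_{k=0}^m\varphi_k^{(r)}(x)^2\le C(m+1)^{r+1/2}$.

(iii) $\sum_k(k+1)^pa_k^2<\infty$.

*Proof:* (i) By (3), $\varphi_k'=\sqrt{k/2}\,\varphi_{k-1}-\sqrt{(k+1)/2}\,\varphi_{k+1}$. Iterating gives $\varphi_k^{(j)}=\sum_{|i|\le j}c_{k,i}\varphi_{k+i}$ with $|c_{k,i}|\le C(k+1)^{j/2}$. For each fixed $i$, orthonormality gives $\|\sum_ku_kc_{k,i}\varphi_{k+i}\|^2\le C\sum_k(k+1)^ju_k^2$. The triangle inequality over the $2j+1$ values of $i$ proves (i).

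(ii) Fix $x$, take $u_k=\varphi_k^{(r)}(x)$ for $k\le m$, and let $u=\sum_{k\le m}u_k\varphi_k$. Then $\lambda:=\sum_{k\le m}u_k^2$ equals $u^{(r)}(x)$. By (i),

$$\lambda^2=2\int_{-\infty}^xu^{(r)}u^{(r+1)}\le2\|u^{(r)}\|\,\|u^{(r+1)}\|\le C(m+1)^{r+1/2}\lambda.$$

(iii) The function $w=(x-D)^pf^{(r)}$ is a linear combination of terms $x^if^{(r+j)}(x)$ with $i+j\le p$. Each term is bounded on $[-1,1]$ and dominated by $|x^{p-j}f^{(r+j)}(x)|$ elsewhere, so $w\in L_2$. Integration by parts and (3) give

$$\int w\,\varphi_{k+p}=\int f^{(r)}\,(x+D)^p\varphi_{k+p}=\{2^p(k+1)\cdots(k+p)\}^{1/2}a_k.$$

Bessel's inequality for $w$ proves (iii). ■

Write $\Delta_n(v)=n^{-1}\sum_{i=1}^n\{v(X_i)-\mathrm Ev(X_1)\}$. Define $S_n=(-1)^r\Delta_n(f^{(2r)})$ if $p\ge r$, and $S_n=0$ if $p<r$. In both cases $S_n=O_p(n^{-1/2})$. The next proposition is the main step.

**Proposition 2.** *Let $\ell=\ell_n$ and $L=L_n$ be deterministic integers with $\ell\to\infty$ and $\mathrm P(\ell\le\hat m\le L)\to1$. Then*

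$$\hat\theta_{r,\hat m}-\theta_r=2S_n+o_p(n^{-1/2})+o_p(\ell^{-p})+O_p(L^{r+1/2}/n).\tag{4}$$

*Proof:* For large $n$ we have $1\le\ell\le L$. Put $e_k=\hat a_k-a_k=(-1)^r\Delta_n(\varphi_k^{(r)})$ and

$$W=\sum_{k\le\ell}a_ke_k,\qquad T=\sum_{k>\ell}a_k^2,\qquad Q=\sum_{k\le L}e_k^2.$$

For $\ell\le m\le L$,

$$\hat\theta^V_{r,m}-\theta_r-2W=\sum_{k\le\ell}e_k^2+\sum_{\ell<k\le m}\hat a_k^2-T.$$

Since $0\le\hat a_k^2\le2a_k^2+2e_k^2$, this quantity lies between $-T$ and $T+2Q$. The two estimators differ by a sum of sample variances:

$$(n-1)(\hat\theta^V_{r,m}-\hat\theta^U_{r,m})=\sum_{k\le m}\Big\{\frac1n\sum_{i=1}^n\varphi_k^{(r)}(X_i)^2-\hat a_k^2\Big\}\in[0,\Lambda_L].$$

Hence, for either estimator and every sample,

$$\max_{\ell\le m\le L}|\hat\theta_{r,m}-\theta_r-2W|\le T+2Q+\frac{\Lambda_L}{n-1}.\tag{5}$$

Proposition 1(iii) gives $T\le\ell^{-p}\sum_{k>\ell}(k+1)^pa_k^2=o(\ell^{-p})$. Also $\mathrm EQ\le\Lambda_L/n$. By Proposition 1(ii) and Markov's inequality, the right side of (5) is $o(\ell^{-p})+O_p(L^{r+1/2}/n)$.

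It remains to examine $W=(-1)^r\Delta_n(g_\ell^{(r)})$, where $g_\ell=\sum_{k\le\ell}a_k\varphi_k$. We use the bound

$$\mathrm E\Delta_n(v)^2\le n^{-1}\|f\|_\infty\|v\|^2.\tag{6}$$

If $p\ge r$, parts (i) and (iii) of Proposition 1 show that $g_\ell^{(r)}$ is a Cauchy sequence in $L_2$. Since $g_\ell\to f^{(r)}$ in $L_2$, integration by parts against smooth compactly supported functions identifies its limit as $f^{(2r)}$. Applying (6) to $v=g_\ell^{(r)}-f^{(2r)}$ gives $W=S_n+o_p(n^{-1/2})$.

If $p<r$, the same two parts give $\|g_\ell^{(r)}\|^2=O(\ell^{r-p})$. By (6),

$$W=O_p\big((\ell^{r-p}/n)^{1/2}\big)=O_p\big(\ell^{-p-1/2}+\ell^{r+1/2}/n\big),$$

because a geometric mean of two positive numbers is at most their sum. Thus $W$ is absorbed by the last two terms of (4). ■

*Proof of part (a) of Theorem 1:* The variable $Y_n=\max\{(\hat m+1)^{-1},\hat m^{r+1/2}/n\}$ tends to zero in probability. There are therefore positive numbers $\varepsilon_n\to0$ with $\mathrm P(Y_n\le\varepsilon_n)\to1$. Apply Proposition 2 with $\ell=\lceil1/\varepsilon_n\rceil-1$ and $L=\lfloor(n\varepsilon_n)^{1/(r+1/2)}\rfloor$. As $L^{r+1/2}/n\to0$, every term on the right of (4) is $o_p(1)$. ■

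*Proof of parts (b) and (c) of Theorem 1:* With $\ell=\lceil An^\xi\rceil$ and $L=\lfloor Bn^\xi\rfloor$, expansion (4) gives

$$\hat\theta_{r,\hat m}-\theta_r=2S_n+o_p(n^{-1/2})+o_p(n^{-p\xi})+O_p(n^{(r+1/2)\xi-1}).\tag{7}$$

This proves (b). Under the conditions of (c), all three remainders are $o_p(n^{-1/2})$. The central limit theorem for the bounded, independent and identically distributed variables $f^{(2r)}(X_i)$ then proves (c). ■

### 4.2. Proof of Theorem 2

We first prove the classical expansion of $h_0$ (Hall et al., 1991) under the present assumptions, using the usual Fourier form of the mean integrated square error.

**Proposition 3.** *Under the assumptions of Theorem 2 on $K$ and $f$,*

$$h_0=h_1\{1+\rho n^{-2/5}+O(n^{-3/5})\}.$$

*Proof:* Let $\kappa(t)=\int e^{itu}K(u)du$, let $\phi$ be the characteristic function of $f$, and put $d\nu=(2\pi)^{-1}|\phi(t)|^2dt$. For $j\le4$ the function $f^{(j)}$ is bounded and integrable, so $\int t^{2j}d\nu=\theta_j\in(0,\infty)$. Put $\psi=|1-\kappa|^2$ and $\chi=|\kappa|^2$. By Plancherel's identity, the integrated squared bias is $J(h)=\int\psi(ht)\,d\nu(t)$, and

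$$M(h):=\mathrm E\|f_{n,h}-f\|^2=J(h)+\frac{k_0}{nh}-\frac1n\int\chi(ht)\,d\nu(t).$$

By dominated convergence and the Riemann–Lebesgue lemma, $J$ is continuous, $J(0+)=0$ and $J(\infty)=\theta_0>0$. Moreover $J(h)>0$ for $h>0$, since $k_2\ne0$ implies $\kappa(t)\ne1$ for small $t\ne0$, while $\phi(0)=1$. As $J(h_0)\le M(h_0)\le M(n^{-1/5})\to0$, it follows that $h_0\to0$.

The function $\kappa$ has five bounded derivatives, and

$$\kappa(t)-1=-\tfrac12k_2t^2-\tfrac i6k_3t^3+\tfrac1{24}k_4t^4+O(|t|^5),$$

$$t\kappa'(t)=-k_2t^2-\tfrac i2k_3t^3+\tfrac16k_4t^4+O(|t|^5).$$

With $b=3k_2k_4-2k_3^2$, this gives

$$t\psi'(t)=2\,\mathrm{Re}\{\overline{(\kappa(t)-1)}\,t\kappa'(t)\}=k_2^2t^4-\tfrac1{12}bt^6+O(|t|^7),\qquad t\chi'(t)=O(t^2).$$

These bounds hold on the whole line, because $\psi'$ and $\chi'$ are bounded. Differentiating $M$ under the integral sign and using $\int|t|^7d\nu<\infty$, we obtain

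$$0=h_0M'(h_0)=k_2^2\theta_2h_0^4-\tfrac1{12}b\theta_3h_0^6+O(h_0^7)-\frac{k_0}{nh_0}\{1+O(h_0^3)\}.$$

Now $h_1^5=k_0/(k_2^2\theta_2n)$. With $\tau=b\theta_3/(60k_2^2\theta_2)$, the last equation yields $(h_1/h_0)^5=1-5\tau h_0^2+O(h_0^3)$, that is,

$$h_0/h_1=1+\tau h_0^2+O(h_0^3).$$

In particular $h_0\sim h_1$ and $h_0^2=h_1^2+O(h_1^4)$. The result follows since $\tau h_1^2=\rho n^{-2/5}$. ■

*Proof of part (a) of Theorem 2:* Write $\delta_r=\hat\theta_{r,\hat m}-\theta_r$. By Theorem 1(a), $\delta_2=o_p(1)$. With probability tending to one, $\hat h_{1,\hat m}/h_1=(1+\delta_2/\theta_2)^{-1/5}$. Proposition 3 therefore gives

$$\frac{\hat h_{1,\hat m}}{h_0}-1=-\frac{\delta_2}{5\theta_2}\{1+o_p(1)\}-\rho n^{-2/5}+O(n^{-3/5}).\tag{8}$$

This proves the first assertion and, with Theorem 1(b), the second. If $2/(5p)\le\xi<6/25$, then (7) with $r=2$ gives $\delta_2=o_p(n^{-2/5})$, which proves the third. ■

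*Proof of part (b) of Theorem 2:* Choose $\ell$ and $L$ as in the proof of Theorem 1 with $r=2$: as in part (a) for the first assertion, and as in parts (b) and (c) for the other two. In each case $L=o(n^{2/5})$. Put

$$R_n=n^{-1/2}+\ell^{-p}+L^{5/2}/n.$$

Since $f\in\mathscr D_{3,p-1}$, Proposition 2 applies with $r=3$ and the same $\ell$ and $L$. It gives

$$\delta_3=O_p(n^{-1/2}+\ell^{1-p}+L^{7/2}/n)=O_p(LR_n),$$

so $n^{-2/5}\delta_3=o_p(R_n)$.

Next, $\hat h_{2,\hat m}=\hat h_{1,\hat m}(1+\hat\rho n^{-2/5})$, where $\hat\rho=c_{1,K}^{-1}c_{2,K}\hat\theta_{2,\hat m}^{-7/5}\hat\theta_{3,\hat m}$. Because $\delta_2=o_p(1)$, we have $\hat\rho-\rho=O_p(1)(|\delta_2|+|\delta_3|)$. Combining these facts with (8), the terms $\rho n^{-2/5}$ cancel and

$$\frac{\hat h_{2,\hat m}}{h_0}-1=-\frac{\delta_2}{5\theta_2}\{1+o_p(1)\}+o_p(R_n).$$

The first assertion follows because $R_n\to0$. Under (2) we have $R_n=O(n^{-\gamma_2(p,\xi)})$, so the second follows from Theorem 1(b). Under the conditions of the third, $\gamma_2(p,\xi)=1/2$, and Theorem 1(c) gives a centred normal limit with variance $4\,\mathrm{Var}(f^{(4)}(X_1))/(25\theta_2^2)$. This equals $\sigma^2(f)$, since $\mathrm Ef^{(4)}(X_1)=\int t^4d\nu=\theta_2$ by Plancherel's identity. ■
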